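\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\ep}{\varepsilon}
\newcommand{\dR}{\mathbf{R}}
\newcommand{\dQ}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\TR}{{}^T\!R}

\title{A short proof of the limit theorem for Markov games with frequent actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a discounted zero-sum game with finitely many actions, whose payoffs depend on a finite, uncontrolled, continuous-time Markov chain observed by one player only. Cardaliaguet, Rainer, Rosenberg and Vieille proved that the value converges uniformly as stages become short, and that the limit is both a maximum over belief processes and the unique viscosity solution of a Hamilton-Jacobi equation with a concavity constraint. We give a short, self-contained proof of this theorem, including the existence of a maximizer and uniqueness among all continuous solutions.
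\end{abstract}

\noindent{\bf A.M.S. classification:} 91A05, 91A15, 49L25

\section{Introduction}

Since Aumann and Maschler (1995), zero-sum games with one informed player have been analyzed through the beliefs of his opponent. Renault (2006) extended this theory to a hidden state that follows a Markov chain. Cardaliaguet, Rainer, Rosenberg and Vieille (2016), henceforth CRRV, let the chain run in continuous time while the players act every $\frac1n$ units of time. Their main theorem states that the values converge as $n\to\infty$, and describes the limit by an optimization problem (\textbf{P1}) and by a Hamilton-Jacobi equation (\textbf{P2}).

Their proof has four substantial components. A dynamic splitting lemma turns belief processes into strategies. The tightness criterion of Meyer and Zheng yields a maximizer. The equation comes from a second passage to the limit, this time in the recursive formula of the games. Uniqueness rests on inf- and sup-convolutions and on Jensen's lemma for semiconvex functions.

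The closest later works are by Gensbittel. In a more general model, Gensbittel (2016) derives the equation from the optimization problem by dynamic programming, but still implements belief processes by strategies and uses the Meyer-Zheng topology. Gensbittel (2019), which studies the game played directly in continuous time, reformulates the equation with directional derivatives and exposed points, and has a very short comparison proof for that formulation. It applies to concave Lipschitz functions, and gives uniqueness among Lipschitz viscosity solutions.

The present proof avoids all four components, and needs no reformulation of the equation.
\begin{itemize}
\item No belief process is implemented. The value of each game is concave, and the informed player may ignore the state for one stage. One integration in time turns these two facts into the lower bound.
\item The variance estimate needed for the upper bound also shows that the payoff of a belief process is uniformly approximated on time grids. Compactness at rational times then yields a maximizer.
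\item The equation is read off this maximizer. Where a test function is strictly concave, the maximizer cannot split the belief at time $0$, and one simply differentiates at $t=0$.
\item Comparison is a first-order argument. Supersolutions are concave, and the slope of a continuous concave function at distance $\rho$ from the boundary is $o(1/\rho)$. This takes the place of a Lipschitz assumption.
\end{itemize}
Beyond calculus and conditional expectations, we use the minmax theorem, the weak compactness of the probability measures on a compact metric space, and Doob's regularization of martingales.

Several ingredients are borrowed. The concavity of the value, the myopic reply of the uninformed player and the variance estimate go back to Aumann and Maschler (1995), and our upper bound is a condensed form of the one in CRRV. The lower bound is a verification argument, akin to the Bellman equation for dynamic persuasion in Ely (2017). Taking limits at countably many times is a classical way to build martingales, see e.g. Hirsch and Roynette (2013). The viscosity characterization of concavity is in Alvarez, Lasry and Lions (1997) and Oberman (2007), and we reprove what we need of it. In the comparison proof, the shift towards the interior follows Soner (1986). A strictly convex perturbation already appears in CRRV, and plays the role of the extreme point argument of Mertens and Zamir (1971), on which Gensbittel (2019) builds.

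Section \ref{sec_res} states the theorem. Sections \ref{sec_P1} and \ref{sec_P2} prove \textbf{P1} and \textbf{P2}, and the appendix contains the comparison argument. CRRV also have separate theorems on controlled transitions and on two-sided information, which are not treated here.

\section{Model and main result}\label{sec_res}

\subsection{Model}

The data are finite sets $S$, $A$, $B$, a payoff function $g:S\times A\times B\to\dR$, extended multilinearly to probabilities, a discount rate $r>0$, and the generator $R$ of a Markov chain on $S$. If the chain has initial law $p\in\Delta(S)$, its law at time $t$ is $\pi_tp$, where $\pi_t:=\exp(t\,\TR)$.

For $n\geq1$, write $h=1/n$ and $\lambda_n=1-e^{-rh}$. In the game $G_n(p)$, the chain has initial law $p$, and $s_k$ denotes its state at time $kh$. At stage $k\geq0$, the players simultaneously choose $a_k\in A$ and $b_k\in B$. Player~1 knows $s_0,\dots,s_k$, whereas player~2 knows only the earlier actions. Payoffs are not observed, and the proof is the same whether or not player~1 sees the actions of player~2. Behavior strategies $\sigma_1,\sigma_2$ give player~1, the maximizer, the payoff
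\[
\gamma_n(p,\sigma_1,\sigma_2)=\sum_{k\geq0}\lambda_n(1-\lambda_n)^k\,\E[g(s_k,a_k,b_k)].
\]
Note that $\lambda_n(1-\lambda_n)^k=\int_{kh}^{(k+1)h}re^{-rt}dt$. By the minmax theorem, $G_n(p)$ has a value $\tilde v_n(p)$.

Let $u(p)$ be the value of the matrix game $g(p,\cdot,\cdot)$. The function $u$ is Lipschitz. We write $|\cdot|$ for the Euclidean norm, so that $|q|\leq 1$ on $\Delta(S)$, and $C$ for constants that depend only on $S,g,R,r$ and may change from line to line. With $c:=\max_{q\in\Delta(S)}|\TR q|$, one has
\begin{equation}\label{speed}
|\pi_tq-q|\leq ct\qquad\text{for all }q\in\Delta(S),\ t\geq0 .
\end{equation}

\subsection{Results}

Let $\calS(p)$ consist of the c\`adl\`ag $\Delta(S)$-valued processes $(p_t)_{t\geq0}$, each adapted to a filtration $(\calF_t)$ on some probability space, such that\footnote{The 2013 version of CRRV leaves the initial condition implicit. Its examples use $\E[p_0]=p$, and the theorem is quoted in this form by Ashkenazi-Golan, Rainer and Solan (2020). If $p_0=p$ were imposed, there would be no maximizer when $R=0$ and $u(p)<\mathrm{cav}\,u(p)$.}
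\begin{equation}\label{Sp}
\E[p_0]=p\quad\text{and}\quad \E[p_{t'}\mid\calF_t]=\pi_{t'-t}\,p_t\ \text{ for all } t\leq t'.
\end{equation}
Set
\[
J(p_\cdot):=\E\int_0^\infty re^{-rt}u(p_t)\,dt,\qquad v(p):=\sup_{(p_t)\in\calS(p)}J(p_\cdot).
\]

For $p\in\Delta(S)$, let $T(p)$ be the space of all $z\in\dR^S$ such that $p\pm\ep z\in\Delta(S)$ for some $\ep>0$. For a symmetric matrix $X$, let $\lambda_{\max}(p,X)$ be the supremum of $\langle Xz,z\rangle$ over the unit vectors of $T(p)$, with $\sup\emptyset=-\infty$. With $H(p,\xi):=-\langle\TR p,\xi\rangle-ru(p)$, the equation of CRRV is
\begin{equation}\label{HJ}
\min\left\{rw(p)+H(p,Dw(p))\ ;\ -\lambda_{\max}(p,D^2w(p))\right\}=0\qquad\text{in }\Delta(S).
\end{equation}
We use their notion of solution, in which boundary points are tested too.

\begin{definition}
An upper semicontinuous $w:\Delta(S)\to\dR$ is a {\rm subsolution} of \eqref{HJ} if
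\[
\min\left\{rw(p)+H(p,D\phi(p))\ ;\ -\lambda_{\max}(p,D^2\phi(p))\right\}\leq0
\]
whenever $\phi:\dR^S\to\dR$ is smooth and $p$ is a local maximum of $w-\phi$ on $\Delta(S)$. A lower semicontinuous $w$ is a {\rm supersolution} if the reverse inequality holds at local minima. A {\rm viscosity solution} is a function that is both. In particular, it is continuous.
\end{definition}

\begin{theorem}[CRRV]\label{th1}
The values $\tilde v_n$ converge uniformly to $v$, and:
\begin{description}
\item[P1] for every $p\in\Delta(S)$, the supremum defining $v(p)$ is a maximum;
\item[P2] $v$ is the unique viscosity solution of \eqref{HJ}.
\end{description}
\end{theorem}

We obtain the convergence in the quantitative form
\begin{equation}\label{rate}
v-\frac Cn\ \leq\ \tilde v_n\ \leq\ v+\frac C{\sqrt n}\qquad\text{on }\Delta(S).
\end{equation}
The right-hand inequality is already contained in the proof of CRRV.

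\section{Proof of the convergence and of \textbf{P1}}\label{sec_P1}

\subsection{Step 1: the lower bound}

Since player 1 sees $s_0$, he can optimize separately for each initial state:
\[
\tilde v_n(p)=\inf_{\sigma_2}\sum_{s\in S}p(s)\sup_{\sigma_1}\gamma_n(\delta_s,\sigma_1,\sigma_2),
\]
where $\delta_s$ is the unit mass at $s$. This is an infimum of linear forms with coefficients bounded by $\max|g|$. Hence $\tilde v_n$ is concave and $C$-Lipschitz.

In $G_n(q)$, player 1 can draw $a_0$ from an optimal strategy of $g(q,\cdot,\cdot)$, regardless of $s_0$. Then $(a_0,b_0)$ is independent of the states, so from stage $1$ on he can play as in $G_n(\pi_hq)$. Therefore
\[
\tilde v_n(q)\geq\lambda_nu(q)+e^{-rh}\,\tilde v_n(\pi_hq)\qquad\text{for all }q\in\Delta(S).
\]
Let $(p_t)\in\calS(p)$ and put $f(t):=\E[\tilde v_n(p_t)]$. Take $q=p_t$ above. Since $\pi_hp_t=\E[p_{t+h}\mid\calF_t]$ and $\tilde v_n$ is concave, Jensen's inequality gives
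\[
\lambda_n\E[u(p_t)]\leq f(t)-e^{-rh}f(t+h).
\]
Multiply by $re^{-rt}$ and integrate over $[0,\infty)$. The right-hand side telescopes:
\[
\lambda_nJ(p_\cdot)\leq\int_0^hre^{-rt}f(t)\,dt .
\]
For $t\leq h$, concavity and \eqref{speed} give $f(t)\leq\tilde v_n(\pi_tp)\leq\tilde v_n(p)+Ch$. Thus $J(p_\cdot)\leq\tilde v_n(p)+Ch$, which proves the left-hand inequality in \eqref{rate}.

\subsection{Step 2: the upper bound}

Let $t_n:=(\lfloor nt\rfloor+1)/n$ be the first multiple of $h$ strictly larger than $t$. The following estimate is used here and in Step 3.

\begin{lemma}\label{lemvar}
For all $p\in\Delta(S)$, $(p_t)\in\calS(p)$ and $n\geq1$,
\[
\int_0^\infty re^{-rt}\,\E|p_{t_n}-p_t|\,dt\leq \frac{C}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $m(t):=\E|p_t|^2+2ct$. For $t\leq t'$, by \eqref{Sp} and \eqref{speed},
\[
\E|p_{t'}-p_t|^2=\E|p_{t'}|^2-\E|p_t|^2-2\,\E\langle p_t,\pi_{t'-t}p_t-p_t\rangle\leq m(t')-m(t).
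\]
So $m$ is nondecreasing and $\E|p_{t_n}-p_t|^2\leq m(t+h)-m(t)$. Since $0\leq m(t)\leq1+2ct$,
\[
\int_0^\infty re^{-rt}\,\E|p_{t_n}-p_t|^2dt\leq(e^{rh}-1)\int_0^\infty re^{-rt}m(t)\,dt\leq Ch.
\]
The Cauchy-Schwarz inequality concludes.
\end{proof}

Fix a strategy $\sigma_1$ in $G_n(p)$. Let $\calH_k$ be the finite $\sigma$-field generated by the actions before stage $k$, and let $q_k$ be the conditional law of $s_k$ given $\calH_k$. Define $\sigma_2$ by induction on $k$: it draws $b_k$ from an optimal strategy of player~2 in $g(q_k,\cdot,\cdot)$. This is legitimate, as $q_k$ depends on $\sigma_2$ only through the earlier stages.

Given $\calH_k$, the actions $a_k$ and $b_k$ are independent, so $\E[g(q_k,a_k,b_k)]\leq\E[u(q_k)]$. Moreover $\prob(s_{k+1}\neq s_k)\leq Ch$, and $(a_k,b_k)$ is $\calH_{k+1}$-measurable. Hence
\begin{align*}
\E[g(s_k,a_k,b_k)]&\leq\E[g(s_{k+1},a_k,b_k)]+Ch=\E[g(q_{k+1},a_k,b_k)]+Ch\\
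&\leq\E[u(q_k)]+C\,\E|q_{k+1}-q_k|+Ch.
\end{align*}
By the Markov property, $\E[q_{k+1}\mid\calH_k]=\pi_hq_k$. We therefore obtain a process in $\calS(p)$ by setting $p_t:=\pi_{t-kh}q_k$ and $\calF_t:=\calH_k$ for $t\in[kh,(k+1)h)$. For such $t$, one has $p_{t_n}=q_{k+1}$ and $|p_t-q_k|\leq ch$, so that
\[
\E[g(s_k,a_k,b_k)]\leq\E[u(p_t)]+C\,\E|p_{t_n}-p_t|+Ch.
\]
Integrate against $re^{-rt}dt$ over $[kh,(k+1)h)$ and sum over $k$. By Lemma \ref{lemvar},
\[
\gamma_n(p,\sigma_1,\sigma_2)\leq J(p_\cdot)+\frac{C}{\sqrt n}\leq v(p)+\frac{C}{\sqrt n}.
\]
As $\sigma_1$ is arbitrary, \eqref{rate} is proved. In particular $v$, a uniform limit of the $\tilde v_n$, is continuous and concave.

\subsection{Step 3: existence of a maximizer}

Let $(p^j_t)_{t\geq0}$, $j\geq1$, be processes in $\calS(p)$ with $J(p^j_\cdot)\to v(p)$. Write $\dQ_+$ for the nonnegative rationals. The space $\Delta(S)^{\dQ_+}$ is compact and metrizable. Along a subsequence, $(p^j_t)_{t\in\dQ_+}$ thus converges in law to some $(q_t)_{t\in\dQ_+}$, and $\E[q_0]=p$.

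For rational $\tau_1,\dots,\tau_l\leq t\leq t'$ and continuous $\psi$, the identity
\[
\E\left[(p^j_{t'}-\pi_{t'-t}p^j_t)\,\psi(p^j_{\tau_1},\dots,p^j_{\tau_l})\right]=0
\]
passes to the limit. So $M_t:=\pi_t^{-1}q_t$, $t\in\dQ_+$, is a martingale in its own filtration.

Doob's regularization theorem (see Revuz and Yor (1999), Section II.2) says that a martingale indexed by $\dQ_+$ almost surely has right limits $M_{t+}$ at all real $t\geq0$, and that these form a c\`adl\`ag martingale with the same mean, for the completed right-continuous filtration. Consequently
\[
p_t:=\pi_tM_{t+}=\lim_{\tau\to t,\ \tau>t,\ \tau\in\dQ_+}q_\tau
\]
defines a process in $\calS(p)$.

Since $u$ is Lipschitz, Lemma \ref{lemvar} gives, for all $j$ and $n$,
\[
\E\int_0^\infty re^{-rt}u(p^j_{t_n})\,dt\geq J(p^j_\cdot)-\frac C{\sqrt n}.
\]
The integral equals $\sum_k\lambda_n(1-\lambda_n)^ku(p^j_{(k+1)/n})$, a continuous function of $(p^j_t)_{t\in\dQ_+}$. Letting $j\to\infty$, we get
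\[
\E\int_0^\infty re^{-rt}u(q_{t_n})\,dt\geq v(p)-\frac C{\sqrt n}.
\]
As $n\to\infty$, almost surely $q_{t_n}\to p_t$ for all $t$. By dominated convergence $J(p_\cdot)\geq v(p)$, and \textbf{P1} follows.

\section{Proof of \textbf{P2}}\label{sec_P2}

In the first two steps, $\phi$ is a smooth function, normalized so that $\phi(p)=v(p)$ at the point $p$ under consideration. Then
\begin{equation}\label{deriv}
\lim_{t\downarrow0}\frac{\phi(p)-e^{-rt}\phi(\pi_tp)}{t}-ru(p)=rv(p)+H(p,D\phi(p)).
\end{equation}

\subsection{Step 1: $v$ is a supersolution}

Let $v-\phi$ have a local minimum at $p$. For small $z\in T(p)$, concavity gives
\[
\phi(p+z)+\phi(p-z)\leq v(p+z)+v(p-z)\leq2\phi(p),
\]
so $\lambda_{\max}(p,D^2\phi(p))\leq0$.

Next, the deterministic path $(\pi_\tau p)_{\tau<t}$, followed from time $t$ by a maximizer for $v(\pi_tp)$, is a process in $\calS(p)$. For small $t$ we have $v(\pi_tp)\geq\phi(\pi_tp)$, hence
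\[
\phi(p)=v(p)\geq\int_0^tre^{-r\tau}u(\pi_\tau p)\,d\tau+e^{-rt}\phi(\pi_tp).
\]
By \eqref{deriv}, $rv(p)+H(p,D\phi(p))\geq0$.

\subsection{Step 2: $v$ is a subsolution}

Let $v-\phi$ have a local maximum at $p$. We may assume that $\lambda_{\max}(p,D^2\phi(p))<0$, since otherwise there is nothing to prove. Let $(p_t)\in\calS(p)$ be a maximizer.

We claim that $p_0=p$ almost surely. If not, some event $F=\{p_0(s)>p(s)\}$ has probability $\alpha\in(0,1)$. The points $p':=\E[p_0\mid F]$ and $p'':=\E[p_0\mid F^c]$ are distinct, and $p=\alpha p'+(1-\alpha)p''$. As $F\in\calF_0$, the process $(p_t)$ belongs to $\calS(p')$ under $\prob(\cdot\mid F)$ and to $\calS(p'')$ under $\prob(\cdot\mid F^c)$. Hence
\[
v(p)=J(p_\cdot)\leq\alpha v(p')+(1-\alpha)v(p'').
\]
Being concave, $v$ is then affine on $[p',p'']$. Since $v-\phi$ has a local maximum at $p$, the nonzero vector $z=p'-p''\in T(p)$ satisfies $\langle D^2\phi(p)z,z\rangle\geq0$. This contradiction proves the claim.

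The shifted process $(p_{t+\tau})_{\tau\geq0}$ belongs to $\calS(\pi_tp)$, and $v(\pi_tp)\leq\phi(\pi_tp)$ for small $t$. Hence
\[
\phi(p)=J(p_\cdot)\leq\int_0^tre^{-r\tau}\E[u(p_\tau)]\,d\tau+e^{-rt}\phi(\pi_tp).
\]
By the claim and right-continuity, $\E[u(p_\tau)]\to u(p)$ as $\tau\downarrow0$. By \eqref{deriv}, $rv(p)+H(p,D\phi(p))\leq0$.

\subsection{Step 3: uniqueness}

\begin{theorem}\label{thcomp}
If $w_1$ is a subsolution and $w_2$ is a continuous supersolution of \eqref{HJ}, then $w_1\leq w_2$ on $\Delta(S)$.
\end{theorem}

This is proved in the appendix. If $w$ is any viscosity solution, it applies to both $(w,v)$ and $(v,w)$, so $w=v$. This completes the proof of Theorem \ref{th1}.

\appendix

\section{Technical results}

\subsection{Concavity of supersolutions}

\begin{lemma}\label{lemconc}
Every continuous supersolution $w$ of \eqref{HJ} is concave.
\end{lemma}

\begin{proof}
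Suppose not. By continuity, concavity fails between two points $x$ and $x+z$ of the relative interior of $\Delta(S)$. So there are $\theta_0\in(0,1)$ and $\ep>0$ such that
\[
\chi(\theta):=(1-\theta)w(x)+\theta w(x+z)-\ep\theta(1-\theta)
\]
satisfies $\eta:=\chi(\theta_0)-w(x+\theta_0z)>0$. Put $\theta(q):=\langle q-x,z\rangle/|z|^2$ and
\[
\phi_N(q):=\chi(\theta(q))-N|q-x-\theta(q)z|^2 .
\]
Let $q_N$ minimize $w-\phi_N$ on $\{q\in\Delta(S):0\leq\theta(q)\leq1\}$. Comparison with $x+\theta_0z$ shows that the minimum is at most $-\eta$. Along a subsequence $N\to\infty$, the points $q_N$ therefore converge to a point $x+\theta_1z$ of the segment with $w(x+\theta_1z)\leq\chi(\theta_1)-\eta$. This forces $0<\theta_1<1$.

Thus, for some large $N$, the point $q_N$ is relatively interior and is a local minimum of $w-\phi_N$ on $\Delta(S)$. But $z\in T(q_N)$ and $\langle D^2\phi_N\,z,z\rangle=\chi''=2\ep>0$, contrary to the definition of a supersolution.
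\end{proof}

\subsection{Proof of the comparison principle}

We prove Theorem \ref{thcomp}. The only property of $H$ that we use is
\begin{equation}\label{condH}
|H(q,\xi)-H(p,\xi')|\leq C\left(|\xi-\xi'|+(1+|\xi|)\,|q-p|\right).
\end{equation}
Let $\omega$ be the modulus of continuity of $w_2$, and $\nu$ the uniform probability on $S$. Fix $\delta\in(0,1)$, and put $\rho:=\delta/(2|S|)$ and $K(p):=(1-\delta)p+\delta\nu$. All coordinates of $K(p)$ are at least $2\rho$. Choose $N$ with $N\rho^2>\max w_2-\min w_2$, and let $(\bar p,\bar q)$ maximize
\[
\Phi(p,q):=w_1(p)-w_2(q)-N|q-K(p)|^2+\delta|p|^2
\]
on $\Delta(S)\times\Delta(S)$. From $\Phi(\bar p,\bar q)\geq\Phi(\bar p,K(\bar p))$ we get $|\bar q-K(\bar p)|\leq\rho$. Hence all coordinates of $\bar q$ are at least $\rho$, and $|\bar q-\bar p|\leq3\delta$.

\medskip
\noindent\emph{The supersolution.} Let $\psi(q):=-N|q-K(\bar p)|^2$ and $\xi:=D\psi(\bar q)=2N(K(\bar p)-\bar q)$. Since $w_2-\psi$ is minimal at $\bar q$,
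\begin{equation}\label{super}
rw_2(\bar q)+H(\bar q,\xi)\geq0 .
\end{equation}
For $q\in\Delta(S)$ and small $t>0$, the point $q^t:=\bar q-t(q-\bar q)$ lies in $\Delta(S)$. By Lemma \ref{lemconc} and the minimality of $\bar q$,
\[
w_2(q)-w_2(\bar q)\leq\frac{w_2(\bar q)-w_2(q^t)}{t}\leq\frac{\psi(\bar q)-\psi(q^t)}{t}.
\]
Letting $t\downarrow0$, we obtain
\begin{equation}\label{grad}
w_2(q)-w_2(\bar q)\leq\langle\xi,q-\bar q\rangle\qquad\text{for all }q\in\Delta(S).
\end{equation}
The coordinates of $\xi$ sum to zero. So if $\xi\neq0$ we may take $q=\bar q-\rho\,\xi/|\xi|$ in \eqref{grad}, and in all cases
\begin{equation}\label{slope}
\rho\,|\xi|\leq\omega(\rho).
\end{equation}

\medskip
\noindent\emph{The subsolution.} For $p\in\Delta(S)$ near $\bar p$, the point $q:=\bar q+(1-\delta)(p-\bar p)$ lies in $\Delta(S)$ and satisfies $q-K(p)=\bar q-K(\bar p)$. Thus $\Phi(p,q)\leq\Phi(\bar p,\bar q)$ and \eqref{grad} give
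\[
w_1(p)+\delta|p|^2-w_1(\bar p)-\delta|\bar p|^2\leq w_2(q)-w_2(\bar q)\leq(1-\delta)\langle\xi,p-\bar p\rangle.
\]
In other words, $w_1-\phi$ has a local maximum at $\bar p$, where $\phi(p):=(1-\delta)\langle\xi,p\rangle-\delta|p|^2$. Since $D^2\phi=-2\delta I$, we have $\lambda_{\max}(\bar p,D^2\phi)<0$, and therefore
\begin{equation}\label{sub}
rw_1(\bar p)+H\big(\bar p,(1-\delta)\xi-2\delta\bar p\big)\leq0 .
\end{equation}

\medskip
\noindent\emph{Conclusion.} Subtract \eqref{super} from \eqref{sub}. By \eqref{condH}, and then by \eqref{slope} with $\delta=2|S|\rho$,
\[
w_1(\bar p)-w_2(\bar q)\leq C\delta(1+|\xi|)\leq C(\delta+\omega(\rho)).
\]
Hence, for every $p\in\Delta(S)$,
\[
w_1(p)-w_2(K(p))\leq\Phi(p,K(p))\leq\Phi(\bar p,\bar q)\leq w_1(\bar p)-w_2(\bar q)+\delta\leq C(\delta+\omega(\rho)).
\]
Letting $\delta\to0$ gives $w_1(p)\leq w_2(p)$. \qed

\end{document}
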